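# The Scaling Law of Hierarchical Over-the-Air Federated Learning under Inter-Cluster Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air aggregation is regarded as scalable because all devices transmit at once. In a network of many clusters, however, interference grows with the number of devices. We determine the resulting cost. With $M$ devices per cluster, path-loss exponent $\alpha>2$, and a bounded number of clusters per task, aggregation to normalized mean squared error $\varepsilon$ takes
$$\Theta\Big(\min\{M,1/\varepsilon\}^{2/\alpha}\big(1+\log^+\tfrac1{M\varepsilon}\big)\Big)$$
resource blocks in a large network. The lower bound covers all nonlinear interactive protocols with free downlink and backhaul, when the fading coherence length is below $M$ by a polylogarithmic factor. For protocols without feedback, it holds up to two logarithmic factors at every coherence length, even if the servers know all channels. A scheme using only local channel knowledge attains it. Thus the optimal error after $T$ blocks first falls as $T^{-\alpha/2}$, and then exponentially at rate $\Theta(M^{-2/\alpha})$. Corresponding bounds follow for strongly convex learning with heterogeneous data.

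**Index Terms:** Federated learning, over-the-air computation, hierarchical systems, interference, scaling laws.

## I. Introduction

Federated learning (FL) trains a model on data that remain at the devices, and its basic communication task is to add up local updates. Over-the-air computation lets the wireless channel perform this addition. In a hierarchical system, each edge server collects the sum of one cluster, and a core server combines the clusters that share a task. When clusters share the spectrum, every device also disturbs the sums of other clusters. This paper asks how many wireless resources such a network needs to reach a given accuracy, when the learning method and the transmission scheme are both free to be chosen.

### A. Prior Art

Azimi-Abarghouyi and Fodor [1] let all clusters aggregate in a single resource block. The latency of an iteration is then independent of the numbers of clusters and devices, but their convergence bound has a floor caused by interference. They analyze one algorithm, so the least cost of lowering this floor is left open.

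For an isolated cell, the available techniques include structured codes [2], truncated channel inversion [3], waiting for a good channel [4], and layered lattice refinement [5]. Lower bounds for estimation and optimization are given in [6], [7]. There the disturbance is external noise. In a network it consists of other clusters' signals, which a protocol can schedule, shape or partly decode.

For several clusters, time division [8] and cooperative power control [9] have been studied. With current knowledge of the cross channels, interference alignment gives each cluster half of the degrees of freedom [10], [11]; see also [12]. Scaling laws for multihop computation over packet links appear in [13]. The exponent $2/\alpha$ is familiar from transmission capacity, where interference is treated as noise [14], and the saturation of cooperative networks with power is discussed in [15]. To our knowledge, no earlier converse for multi-cluster aggregation captures the dependence on the number of devices and the path loss.

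### B. Key Contributions

*Scaling Law:* We determine the minimum aggregation latency up to constant factors. The converse allows arbitrary codes, power control, pilots, feedback and server cooperation.

*Converse with Known Channels:* A second argument treats arbitrary coherence lengths and perfect receiver channel knowledge, without feedback. It uses a decoder for the sums to recover every device's data.

*Transmission Scheme:* We attain the law by combining a shrinking spatial reuse pattern with modular refinement.

*System Design Insights:* Interference imposes no error floor. However, resolving a sum to the size of one device's contribution costs order $M^{2/\alpha}$ blocks, which is $\sqrt M$ for the exponent $\alpha=4$ used in [1].

The proofs borrow the product structure of interactive transcripts [16], information bounds through a reference output law [17], and statistically equivalent virtual antennas, as used in [18]. Random modular measurements are related to those in [19].

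## II. System Model

### A. Network Topology

There are $N$ edge servers in a square of area $N/\lambda_{\rm p}$. Like the protective zones of [1], we impose a minimum distance between servers, which is our unit of length. Server $x$ has a set $\mathcal N_x$ of $M\ge3$ devices within distance $R$. The results hold for every such placement. The clusters are partitioned into tasks of $C$ clusters each.

We write $u\lesssim v$ if $u\le cv$ for a constant $c$ depending only on $\alpha,\lambda_{\rm p},R$, and $u\asymp v$ if both directions hold. Logarithms are natural, and $\log^+u=\max\{0,\log u\}$.

### B. Channel Model

The path gain between locations $u$ and $v$ is $\ell_{uv}=(1+|u-v|)^{-\alpha}$, with $\alpha>2$. Thus $\ell_{zi}\asymp\ell_{zx}$ for $i\in\mathcal N_x$. If a set $\mathcal S\ni x$ of servers has pairwise distances at least $\sqrt K\ge1$, summation over rings gives
$$\sum_{y\in\mathcal S\setminus\{x\}}\ell_{xy}\lesssim K^{-\alpha/2}.\tag{1}$$

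All nodes have one antenna. A slot consists of $q$ symbols, where $q$ is the coherence length. In each slot, server $z$ receives
$$Y_z=\sum_i h_{zi}X_i+Z_z\in\mathbb C^q .$$
The coefficients $h_{zi}\sim\mathcal{CN}(0,\ell_{zi})$ and noises $Z_z\sim\mathcal{CN}(0,I)$ are independent across links and slots. A coefficient is *direct* if $i\in\mathcal N_z$, and *cross* otherwise.

The model size $d$ is a multiple of $q$, and a resource block consists of $d/q$ slots. In [1], $q=d$. Over $T\ge1$ uplink blocks, each device has expected energy at most $PTd$, where $P\ge1$. The downlink and backhaul are error-free and are not counted.

### C. Protocols

All nodes share randomness, and know the placement and the direct coefficients up to the current slot. The servers pool their received signals. We consider two classes.

- In an **interactive** protocol, a device may also use everything that any server received in earlier slots. Cross coefficients are not supplied, but may be estimated from these signals.
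- In a **one-way** protocol, devices receive no such feedback. The servers are given all coefficients exactly.

Subject to these rules, encoders and decoders are arbitrary.

## III. Learning Method

We first define aggregation. Device $i$ holds $W_i\in[-1,1]^d$. Let $S_x$ be the sum of these vectors over the $CM$ devices in the task of cluster $x$. A protocol has *error* $\varepsilon$ if, for all data,
$$\frac1N\sum_x\mathbb E\|\hat S_x-S_x\|^2\le\varepsilon\,CMd.\tag{2}$$
Simultaneous analog transmission in one block produces interference of variance proportional to $M$, which corresponds to $\varepsilon$ of order one.

Let $T_{\rm I}(\varepsilon)$ and $T_{\rm O}(\varepsilon)$ be the least numbers of blocks attaining (2) in the interactive and one-way classes. Define
$$\tau(\varepsilon)=\min\{M,1/\varepsilon\}^{2/\alpha}\Big(1+\log^+\frac1{M\varepsilon}\Big).$$

For learning, device $i$ holds a loss $F_i$. Each task minimizes the average $F$ of its devices' losses, whose minimum is $F^*$.

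**Assumption 1 (Losses):** Each task loss is $1$-strongly convex and $\kappa$-smooth, with minimizer $w^*\in[-1,1]^d$. On this cube, every entry of every $\nabla F_i$ is at most $\zeta$ in magnitude. Here $\kappa,\zeta\ge2$.

The local losses need not have a common minimizer. Our method is gradient descent with increasing aggregation accuracy. Put $\varrho=1-1/\kappa$ and $w_0=0$. In round $t=0,\dots,n-1$, the network aggregates $W_i=\nabla F_i(w_t)/\zeta$ with error
$$\varepsilon_t=\min\{1,\varepsilon'\varrho^{\,t-n}\}.$$
It then broadcasts
$$w_{t+1}=\Pi\Big[w_t-\frac{\zeta}{\kappa CM}\hat S\Big],\tag{3}$$
where $\Pi$ is projection onto the cube. The parameters $n$ and $\varepsilon'$ are chosen in Section V.

## IV. Clustered Transmission Scheme

The scheme uses neither feedback nor cross coefficients, so it belongs to both classes.

**Proposition 1.** *For $0<\varepsilon\le1$, using $T\lesssim\tau(\varepsilon)$ blocks, every server can estimate every entry of its own cluster's sum with mean squared error at most $M\varepsilon$, for all data.*

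The next two subsections give the proof.

### A. Analog Aggregation with Shrinking Reuse

Fix an integer $K\ge1$. Each piece of $q$ entries is sent in stages $s=0,\dots,K-1$. Let $K_s=\max\{1,2^{-s}K\}$. Greedy coloring gives the servers $O(K_s)$ colors, with servers of equal color at least $\sqrt{K_s}$ apart. Stage $s$ has one slot per color. The total number of blocks is therefore at least $K$ and at most $O(K)$.

Put $p=2^{-\alpha}$ and define $\eta$ by $1-e^{-\eta}=p$. In its cluster's slot, a device $i\in\mathcal N_x$ that has not yet sent its piece $u_i$ transmits
$$X_i=\sqrt{\rho_s}\,u_i/h_{xi},\qquad\rho_s=\rho K2^s,$$
provided that $|h_{xi}|^2\ge\eta\ell_{xi}$. It is still waiting at stage $s$ with probability $p^s$. Its expected energy per entry is $\lesssim\sum_sp^s\rho_s\lesssim\rho K$, so a small constant $\rho$ satisfies the power constraint.

The server outputs $(1-p^K)^{-1}\sum_s\operatorname{Re}Y_x(s)/\sqrt{\rho_s}$. Its error has three zero-mean parts.

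- The random omission of devices contributes variance at most $Mp^K/(1-p^K)$.
- By (1), interference contributes $\lesssim\sum_sMp^sK_s^{-\alpha/2}\lesssim MK^{-\alpha/2}$.
- Noise contributes $\lesssim\sum_s1/\rho_s\lesssim1/K$.

The mean squared error per entry is therefore
$$\lesssim MK^{-\alpha/2}+1/K.\tag{4}$$
Taking $K$ to be a large multiple of $\varepsilon^{-2/\alpha}$ proves the proposition for $\varepsilon\ge1/M$.

### B. Modular Refinement

Let $\varepsilon<1/M$. By (4), some $K\lesssim M^{2/\alpha}$ gives mean squared error at most $1/64000$. Refer to one such aggregation as a *call*. Its error exceeds $1/80$ with probability at most $1/10$.

We describe the treatment of one entry, with device values $w_i$ and sum $S$. Put $\beta=\sqrt{M\varepsilon/2}$, and let $r\ge3$ be odd. First, make $r$ independent calls and take their median $S_0$. Chebyshev's inequality and a union bound give
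$$\mathbb P(|S_0-S|>u)\le(2u)^{-r},\qquad u\ge1.\tag{5}$$

Next, draw $a_1,\dots,a_r$ independently and uniformly from $[0,1/\beta]$. In call $t$, aggregate the fractional parts of $a_tw_i$. Modulo one, the output $y_t$ equals $a_tS$ plus the error of the call. The candidates are the points of $(\beta/80)\mathbb Z$ within distance one of $S_0$. A candidate $v$ *matches* call $t$ if $a_tv-y_t$ is within $1/40$ of an integer. The server outputs a candidate with the most matches.

Suppose $|S_0-S|\le1$. Some candidate is within $\beta/80$ of $S$, and it matches each call with probability at least $9/10$. If $|v-S|\ge\beta$, then $a_t(v-S)$ modulo one has density at most two. Such a candidate matches with probability at most $1/10+2(6/80)=1/4$.

By Hoeffding's inequality, the output is within $\beta$ of $S$ except with probability $O(\beta^{-1}e^{-r/8})$, and even then its error is at most two. By (5), the event $|S_0-S|>1$ contributes $O(2^{-r})$ to the mean squared error. Hence some $r\lesssim\log(2/\beta)$ gives mean squared error at most $2\beta^2=M\varepsilon$. The $2r$ calls use $O(\tau(\varepsilon))$ blocks. ∎

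Applying Proposition 1 with $\varepsilon/C$, and adding the $C$ estimates at the core server, attains (2) for every task separately.

## V. Latency and Convergence Analysis

A small network can simply give each cluster its own block. The following assumption excludes this case.

**Assumption 2 (Large Network):** $N\ge M^{2/\alpha}\log(NMP)$.

**Theorem 1.** *Let Assumption 2 hold and let $q\le M/(\log M)^{2/(\alpha-2)}$. For every $C$ and $0<\varepsilon\le1$,*
$$\tau(C\varepsilon)\lesssim T_{\rm I}(\varepsilon)\lesssim\tau(\varepsilon/C).$$
*For arbitrary $q$, the lower bound holds after division by $\max\{1,q/M\}(\log M)^{2/\alpha}$.*

*Proof:* The upper bound is in Section IV. For the lower bound, see Appendix B. ∎

**Theorem 2.** *Let Assumption 2 hold. For every $q$, every $C$ and $0<\varepsilon\le1$,*
$$\frac{\tau(C\varepsilon)}{\log M\,\log(MP)}\lesssim T_{\rm O}(\varepsilon)\lesssim\tau(\varepsilon/C).$$

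*Proof:* The upper bound is in Section IV. For the lower bound, see Appendix C. ∎

Remarks 1–3 refer to the first statement of Theorem 1.

*Remark 1:* For bounded $C$, we have $T_{\rm I}(\varepsilon)=\Theta(\tau(\varepsilon))$. Once $T$ exceeds a constant, the optimal error has order $T^{-\alpha/2}$ until $T$ reaches order $M^{2/\alpha}$. Thereafter it is $M^{-1}\exp(-\Theta(TM^{-2/\alpha}))$. Averaging $T$ simultaneous transmissions gives only order $1/T$, so that strategy is polynomially suboptimal for every $\alpha>2$.

*Remark 2:* At a fixed normalized error, the latency remains bounded as $M$ grows. An error comparable to one device's contribution, $\varepsilon\asymp1/M$, requires order $M^{2/\alpha}$ blocks. The gain over giving each device of a cluster its own block is then of order $M^{1-2/\alpha}$.

*Remark 3:* When $\varepsilon\le1/(C^2M)$, the bounds agree uniformly in $C$. The exponential rate is thus $\Theta(M^{-2/\alpha})$ even if all clusters share one task. Within Assumption 2, transmit power does not change its order either.

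*Remark 4:* The theorems do not determine the latency when feedback is combined with coherence lengths much larger than $M$. Cross channels can then be learned and returned to the devices, which permits methods such as those of [18]. We do not claim the law in that regime.

For learning, let $T_{\rm L}(\varepsilon)$ be the least number of blocks in which an interactive protocol attains
$$\mathbb E F(\hat w)-F^*\le\frac{\varepsilon d}{CM},$$
on average over tasks, for all losses satisfying Assumption 1. With $\nu$ samples per device, $\varepsilon=1/\nu$ is the usual scale of the statistical error of pooled data.

**Corollary 1.** *Under the conditions of the first statement of Theorem 1, with constants also depending on $C,\kappa,\zeta$,*
$$\tau(\varepsilon)\lesssim T_{\rm L}(\varepsilon)\lesssim\log M+\tau(\varepsilon)\Big(1+\log^+\frac1{M\varepsilon}\Big).$$
*In particular, $T_{\rm L}(\varepsilon)\asymp\varepsilon^{-2/\alpha}$ for $1/M\le\varepsilon\le(\log M)^{-\alpha/2}$.*

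*Proof:* For $F_i(w)=\frac12\|w-W_i\|^2$, the estimate $CM\hat w$ has aggregation error $2\varepsilon$. Theorem 1 gives the lower bound, whatever local computation the method performs.

For the upper bound, put $e_t=(\mathbb E\|w_t-w^*\|^2)^{1/2}$. An exact gradient step contracts by $\varrho$, so (3) gives
$$e_{t+1}\le\varrho e_t+\frac\zeta\kappa\sqrt{\frac{\varepsilon_td}{CM}}.$$
Hence $e_n\lesssim\varrho^n\sqrt d+\sqrt{\varepsilon'd/(CM)}$. The gap is at most $\kappa e_n^2/2$, so it suffices to take $\varepsilon'$ a small multiple of $\varepsilon$ and $n\asymp\log(M/\varepsilon)$.

The rounds with $\varepsilon_t=1$ cost $O(n)$ blocks, and $n\lesssim\log M+\tau(\varepsilon)$. The costs of rounds with $1/M\le\varepsilon_t<1$ form a geometric sum bounded by $O(\tau(\varepsilon))$. There remain $O(1+\log^+\frac1{M\varepsilon})$ rounds, each costing $O(\tau(\varepsilon))$. ∎

## VI. Conclusions

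We determined how the latency of over-the-air aggregation depends on accuracy, cluster size and path loss in a large interfering network. In the regimes covered, spatial reuse with modular refinement is optimal up to constants for interactive protocols, and up to logarithmic factors for one-way protocols with known channels. The interference floor can be removed, but at high accuracy the cost grows as $M^{2/\alpha}$. Our bounds leave open the logarithmic gaps in Theorem 2 and Corollary 1, and the dependence on a growing $C$ at low accuracy.

## Appendix A: Auxiliary Results

### A. Reduction to an Information Bound

In both converses, the $W_i$ are independent and uniform on the cube. Let $\Delta_x=\mathbb E\|\hat S_x-S_x\|^2$ under this prior. For any observation $\mathcal O$, the Gaussian maximum entropy bound gives
$$\mathbb E\|W_j-\mathbb E[W_j|\mathcal O]\|^2\ge\frac{2d}{\pi e}\,e^{-2I(W_j;\mathcal O)/d}.\tag{6}$$
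For every integer $1\le k\le M/2$, with $\theta=k/M$, we will show that
$$\log\frac{k}{35\,CM\varepsilon}\lesssim\Lambda\,T\,\theta^{2/\alpha},\tag{7}$$
where $\Lambda\ge1$ is the loss factor in the relevant statement.

This implies $T\gtrsim\tau(C\varepsilon)/\Lambda$. Indeed, take $k=\lceil100\,CM\varepsilon\rceil$. If $k\le M/2$, the left side of (7) is $\gtrsim1+\log^+\frac1{CM\varepsilon}$, and $1/\theta\gtrsim\min\{M,1/(C\varepsilon)\}$. Otherwise $C\varepsilon>1/400$, so $\tau(C\varepsilon)\lesssim1\le T$.

### B. Three Lemmas

For $q\times q$ matrices $D\succ0$ and $\Phi\succeq0$, write
$$f(D,\Phi)=\log\det(D+\Phi)-\log\det D.$$
This function decreases in $D$ and increases in $\Phi$. For $c\ge1$, the value $f(D,c\Phi)=f(D/c,\Phi)$ is at most both $cf(D,\Phi)$ and $f(D,\Phi)+q\log c$. Adding matrices one at a time and using monotonicity gives
$$\sum_if\Big(D+\sum_{l\ne i}\Phi_l,\ \Phi_i\Big)\le f\Big(D,\sum_l\Phi_l\Big).\tag{8}$$

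The first lemma limits how often a cluster can dominate its neighborhood.

**Lemma 1.** *Let $\theta>0$, let $\Phi_x\succeq0$ be arbitrary, and put $B_x=I+\sum_{y\ne x}\min\{\theta,\ell_{xy}\}\Phi_y$. Then*
$$\sum_xf(B_x,\theta\Phi_x)\lesssim qN\theta^{2/\alpha}+q\log\Big(1+\frac1q\sum_y\operatorname{tr}\Phi_y\Big).$$

*Proof:* Suppose $\theta\le1$ and set $a=\theta^{-1/\alpha}$. Cover the square by a grid of $1+O(N/a^2)$ boxes of side $a$. Number them so that consecutive boxes share a side. For box $g$ with center $c_g$, define
$$\omega_g(y)=(a+|y-c_g|)^{-\alpha},\qquad D_g=I+\sum_{y\text{ in boxes}\ge g}\omega_g(y)\Phi_y.$$
Let $D'_g$ be the same expression with box $g$ omitted.

For $x$ in box $g$, we have $\theta\le2^\alpha\omega_g(x)$ and $\min\{\theta,\ell_{xy}\}\ge2^{-\alpha}\omega_g(y)$. By (8),
$$\sum_{x\text{ in box }g}f(B_x,\theta\Phi_x)\le4^\alpha(\log\det D_g-\log\det D'_g).$$
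Since $\omega_{g+1}\le2^\alpha\omega_g$, we have $D_{g+1}\preceq2^\alpha D'_g$. The sum over boxes therefore telescopes, at a cost $O(q)$ for each consecutive pair. The remaining term satisfies $\log\det D_1\le q\log(1+q^{-1}\sum_y\operatorname{tr}\Phi_y)$.

For $\theta>1$, each term exceeds its value at $\theta=1$ by at most $q\log\theta\lesssim q\theta^{2/\alpha}$. ∎

**Lemma 2.** *Let $X\in\mathbb C^q$ be independent of $Z\sim\mathcal{CN}(0,\Gamma)$. For fixed $\Sigma\succeq\Gamma\succ0$ and real $m\ge q$,*
$$I(X;X+Z)\le\log\frac{\det\Sigma}{\det\Gamma}+5m\,\mathbb E\log\Big(1+\frac{X^*\Sigma^{-1}X}m\Big)+\frac1m.$$

*Proof:* Mutual information is at most the expected divergence of $\mathcal{CN}(X,\Gamma)$ from any fixed law. Choose the law
$$\sum_{r\ge0}(1-e^{-m})e^{-mr}\,\mathcal{CN}(0,e^r\Sigma).$$
Keeping only component $r$ bounds the divergence by
$$\frac1m+(m+q)r+\log\frac{\det\Sigma}{\det\Gamma}+e^{-r}X^*\Sigma^{-1}X.$$
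Take $r=\lfloor u\rfloor$, where $u=\log(1+X^*\Sigma^{-1}X/m)$. The second term is at most $2mu$, and the last is at most $em(1-e^{-u})\le emu$. ∎

**Lemma 3.** *Fix $D\succ0$ and $v_1,\dots,v_M\in\mathbb C^q$. Let $A$ be a uniform $k$-subset of the indices, with $k\le M/2$, and let $j$ be uniform in $A$. Then*
$$\mathbb E\log\Big(1+v_j^*\Big(D+\sum_{i\notin A}v_iv_i^*\Big)^{-1}v_j\Big)\le\frac2M\,f\Big(D,\sum_iv_iv_i^*\Big).$$

*Proof:* Given $A\setminus\{j\}$, the index $j$ is uniform among the other $M-k+1\ge M/2$ indices. Apply (8) to their rank-one matrices. ∎

## Appendix B: Proof of Theorem 1

### A. Decoupling $k$ Devices

Fix a cluster $x$ and a $k$-subset $A\subset\mathcal N_x$. In each slot, put
$$Q_z=I+\sum_{i\notin\mathcal N_z\cup A}\ell_{zi}X_iX_i^*.$$
Given the inputs, the receiver noise plus the interference from devices outside $A$ has law $\mathcal{CN}(0,Q_z)$, independently across servers. We may therefore generate the outputs as
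$$V_{zj}=h_{zj}X_j+Z_{zj},\qquad Y_z=\sum_{i\in\mathcal N_z\setminus A}h_{zi}X_i+\sum_{j\in A}V_{zj},$$
where the $Z_{zj}\sim\mathcal{CN}(0,Q_z/k)$ are conditionally independent. This leaves the law of the protocol unchanged.

Let $\mathcal G_t$ contain:

- the shared randomness and all data outside $A$;
- all direct coefficients, and the cross coefficients of devices in $A$, through slot $t$;
- all $V_{zj}$ from slots before $t$.

By induction, $\mathcal G_t$ determines the past outputs, the current inputs outside $A$, and all $Q_z$. For $j\in A$, the current input is a function of $W_j$ and $\mathcal G_t$.

Given $\mathcal G_t$ and the data, the vectors $V_j=(V_{zj})_z$ are independent, and the density of $V_j$ depends on the data in $A$ only through $W_j$. By Bayes' rule, $(W_j)_{j\in A}$ remain conditionally independent after every slot. Let $\mathcal G$ be the final information. It determines $\hat S_x$, so
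$$\Delta_x\ge\sum_{j\in A}\mathbb E\|W_j-\mathbb E[W_j|\mathcal G]\|^2.\tag{9}$$
The chain rule and the independence of the noises also give
$$I(W_j;\mathcal G)\le\sum_t\Big[\underbrace{I(X_j;V_{xj}|\mathcal G_t)}_{I_{\rm dir}}+\underbrace{I(X_j;(V_{zj})_{z\ne x}|\mathcal G_t)}_{I_{\rm cr}}\Big].\tag{10}$$

Write $\langle\cdot\rangle$ for expectation together with uniform averaging over $x$, $A$, $j\in A$ and the slots. The joint law of the inputs and direct coefficients does not depend on $(x,A,j)$. We may therefore average over $(x,A,j)$ with these variables held fixed.

Let $\Phi_y=\sum_{i\in\mathcal N_y}X_iX_i^*$. Take any $\theta'\ge1/M$ and any random matrices $0\preceq\Phi'_y\preceq\Phi_y$, and form $B'_x$ from them as in Lemma 1. That lemma, Jensen's inequality, the power constraint and Assumption 2 yield
$$\langle f(B'_x,\theta'\Phi'_x)\rangle\lesssim q\,\theta'^{2/\alpha}+\frac qN\log(1+NMP)\lesssim q\,\theta'^{2/\alpha}.\tag{11}$$

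### B. The Direct Link

Devices can adapt to their direct gains, so we group them by gain. Put $m=M/(\log M)^{2/(\alpha-2)}$ and $M_b=2^{-b}M$. Let $b_*$ be the largest integer with $M_{b_*}\ge m$. In each slot and cluster, rank the devices by decreasing direct gain.

- For $0\le b<b_*$, class $b$ consists of ranks in $(M_{b+1},M_b]$. Set $\gamma_b=b+2$.
- Class $b_*$ consists of ranks at most $M_{b_*}$. Set $\gamma_{b_*}=1+\log M$.

The gain $|h_{xj}|^2$ of rank $r$ exceeds $u$ with probability at most $\binom Mre^{-ru}\le e^{-r(u-1-\log(M/r))}$. Its class satisfies $\gamma_b\ge1+\log(M/r)$, so its expected excess over $\gamma_b$ is at most $1/r$. Writing $b(j)$ for the class of $j$, we obtain
$$\big\langle(|h_{xj}|^2-\gamma_{b(j)})^+\big\rangle\le\frac{1+\log M}M.\tag{12}$$

Set $\theta_b=k\gamma_b/M_b$. Let $\Phi_{x,b}$ be the sum of $X_iX_i^*$ over class $b$ of cluster $x$, and let $\Phi^A_{x,b}$ omit the devices in $A$. For $j$ in class $b$, raising its gain to $\max\{|h_{xj}|^2,\gamma_b\}$ can only increase the information. Conditionally on $\mathcal G_t$, apply Lemma 2 with parameter $M_b\ge q$ and
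$$\Gamma=\frac{Q_x}{k\max\{|h_{xj}|^2,\gamma_b\}},\qquad\Sigma=\frac{Q_x+\theta_b\Phi^A_{x,b}}{k\gamma_b}.$$
The information is at most the conditional expectation of
$$f(Q_x,\theta_b\Phi_{x,b})+q(|h_{xj}|^2-\gamma_b)^++5M_b\log\big(1+\theta_bX_j^*(Q_x+\theta_b\Phi^A_{x,b})^{-1}X_j\big)+\frac1m .$$

Class $b$ has at most $M_b$ members, and $Q_x$ does not depend on $A$. Apply Lemma 3 with $v_i=\sqrt{\theta_b}X_i$ on class $b$ and $v_i=0$ elsewhere. Together with (12), this gives
$$\langle I_{\rm dir}\rangle\le11\sum_b2^{-b}\langle f(Q_x,\theta_b\Phi_{x,b})\rangle+\frac{q(1+\log M)}M+\frac1m.$$

Use (11) with $\theta'=\theta_b$ and $\Phi'_y=\Phi_{y,b}$, noting that $Q_x\succeq cB'_x$ for a constant $c>0$. The sum is
$$\lesssim q\theta^{2/\alpha}\sum_{b\le b_*}\gamma_b^{2/\alpha}2^{-b(1-2/\alpha)}.$$
The terms with $b<b_*$ have a bounded sum because $\alpha>2$. The last term is bounded because $2^{-b_*}<2m/M$. Finally, $(1+\log M)/M$ and $1/m$ are both $\lesssim M^{-2/\alpha}\le\theta^{2/\alpha}$. Therefore
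$$\langle I_{\rm dir}\rangle\lesssim q\theta^{2/\alpha}.\tag{13}$$

### C. The Cross Links

Given $\mathcal G_t$, the cross observations are equivalent to observing $J^{1/2}X_j$ in noise $\mathcal{CN}(0,I)$, where $J=k\sum_{z\ne x}|h_{zj}|^2Q_z^{-1}$. Apply Lemma 2 with $\Sigma=\Gamma=I$ and parameter $M$. The current cross coefficients are independent of the current inputs, so Jensen's inequality gives
$$I_{\rm cr}\le5M\,\mathbb E\log\Big(1+\theta\sum_{z\ne x}\lambda_z\Big)+\frac1M,\qquad\lambda_z=\ell_{zj}X_j^*Q_z^{-1}X_j.\tag{14}$$

We first bound all $\lambda_z$ by one variable. Let $\Omega$ contain each cluster independently with probability $1/2$, and define
$$B_x(\Omega)=I+\sum_{y\in\Omega\setminus\{x\}}\min\{\theta,\ell_{xy}\}\Phi_y,\qquad D(\Omega)=B_x(\Omega)+\theta\sum_{i\in\mathcal N_x\setminus A}X_iX_i^*.$$
Put $\mu(\Omega)=\theta X_j^*D(\Omega)^{-1}X_j$ and $\mu=\max\{\mu(\Omega),\mu(\Omega^c)\}$.

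The triangle inequality gives $\ell_{zy}\ge2^{-\alpha}\min\{\ell_{zx},\ell_{xy}\}$. Hence, for $z\notin\Omega\cup\{x\}$,
$$Q_z\succeq c\min\{1,\ell_{zx}/\theta\}\,D(\Omega).$$
Each $z$ lies outside either $\Omega$ or $\Omega^c$. Thus $\lambda_z\lesssim(1+\ell_{zx}/\theta)\mu$ for all $z\ne x$.

Let $\sigma=\sum_{z\ne x}\lambda_z/(1+\lambda_z)$. Write $\lambda_z=\frac{\lambda_z}{1+\lambda_z}(1+\lambda_z)$, bound the last factor as above, and use $\sum_z\ell_{zx}\lesssim1$. For a constant $c'$, this gives
$$1+\theta\sum_{z\ne x}\lambda_z\le1+\theta\sigma(1+c'\mu)+c'\mu=(1+c'\mu)(1+\theta\sigma).\tag{15}$$

To bound $\mu$, note that $B_x(\Omega)$ does not depend on whether $x\in\Omega$. Lemma 3 and (11), with $\Phi'_y=\mathbf 1_{y\in\Omega}\Phi_y$, give
$$\langle\log(1+\mu)\rangle\le\frac4M\langle f(B_x(\Omega),\theta\Phi_x)\rangle=\frac8M\langle f(B_x(\Omega),\theta\Phi'_x)\rangle\lesssim\frac{q\theta^{2/\alpha}}M.\tag{16}$$

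To bound $\sigma$, fix $z$ and the inputs. Draw a pair $(A_x,j_x)$ independently for each $x\ne z$. Let $\mathcal U$ be the devices outside $\mathcal N_z$ and outside all the sets $A_x\setminus\{j_x\}$, and put $\tilde Q=I+\sum_{i\in\mathcal U}\ell_{zi}X_iX_i^*$. For $A=A_x$ and $j=j_x$,
$$\frac{\lambda_z}{1+\lambda_z}=\ell_{zj}X_j^*(Q_z+\ell_{zj}X_jX_j^*)^{-1}X_j\le\ell_{zj}X_j^*\tilde Q^{-1}X_j.$$
The last expression, summed over all $j\in\mathcal U$, equals $\operatorname{tr}(I-\tilde Q^{-1})\le q$. Given $\mathcal U$, each $j_x$ is uniform among at least $M/2$ devices. The expected sum over $x$ is therefore at most $2q/M$. Summing over $z$ and dividing by $N$ gives $\langle\sigma\rangle\le2q/M$.

Combining this with (14)–(16), we obtain
$$\langle I_{\rm cr}\rangle\lesssim q\theta^{2/\alpha}+q\theta+1/M\lesssim q\theta^{2/\alpha}.\tag{17}$$

### D. Completing the Proof

There are $Td/q$ slots. By (10), (13) and (17), the average of $I(W_j;\mathcal G)$ is $\lesssim Td\theta^{2/\alpha}$. Equations (2), (6), (9) and Jensen's inequality now give
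$$CM\varepsilon\ge\frac{2k}{\pi e}\exp(-cT\theta^{2/\alpha}).$$
This proves (7) with $\Lambda=1$.

For arbitrary $q$, use a single class with $M_0=M$ and $\gamma_0=1+\log M$. Use the parameter $\max\{M,q\}$ in both applications of Lemma 2. The first change costs a factor $O((\log M)^{2/\alpha})$, and the second costs at most $\max\{1,q/M\}$. ∎

## Appendix C: Proof of Theorem 2

When the coefficients are known, interference need not be Gaussian and may be decodable. We construct one virtual observer that can simulate the network with any $k$ devices of any one cluster replaced. We then compare what it learns with the capacity of its antennas.

### A. The Virtual Observer

Use the boxes of side $\theta^{-1/\alpha}$ from Lemma 1, assigning each cluster to the box of its server. By Assumption 2, there are $O(N\theta^{2/\alpha})$ boxes. If server $z$ and device $i$ belong to the same box, then $\ell_{zi}\ge\ell_0:=(3+R)^{-\alpha}\theta$.

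In each slot the observer has the following antennas. Each adds independent noise of variance $1/(k+3)$. All coefficients other than the direct ones are fresh independent centered complex Gaussians.

1. For each $z$, one antenna receives $\sum_{i\in\mathcal N_z}h_{zi}X_i$.
2. For each $z$, there are $k+1$ antennas receiving all devices $i\notin\mathcal N_z$, with coefficient variances $\ell_{zi}$.
3. For each $z$, one antenna receives all devices $i\notin\mathcal N_z$. The variances are $\ell_{zi}-\ell_0$ within the box of $z$, and $\ell_{zi}$ elsewhere.
4. For each box, an array of $n=\lceil c_1M\log M\rceil$ antennas receives the devices of that box, with all variances $\ell_0$.
5. For each bad cluster $x$, defined next, $M$ antennas separately receive $h_{xj}X_j$ for $j\in\mathcal N_x$.

Let $G_x$ be the $n\times M$ matrix from cluster $x$ to its array. The cluster is *good* in a slot if
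$$G_x^*G_x\succeq\frac{n\ell_0}4I\qquad\text{and}\qquad\max_{j\in\mathcal N_x}|h_{xj}|^2\le2\log M,\tag{18}$$
and *bad* otherwise. The second condition fails with probability at most $1/M$.

For a fixed unit vector $v$, the quantity $\|G_xv\|^2/(n\ell_0)$ is an average of $n$ independent unit exponentials. A Chernoff bound on a $1/4$-net of size at most $9^{2M}$ shows that the first condition also fails with probability at most $1/M$, once the constant $c_1$ is large. We also choose $c_1$ so that $n\ell_0/4\ge2k\log M$.

Let $\mathcal O$ consist of these observations, all their coefficients, and the shared randomness.

### B. Simulating a Replacement

Fix $x$ and $A\subset\mathcal N_x$ with $|A|\le k$. In each slot, the observer proceeds as follows.

For $z\ne x$, the coefficients of $A$ at the $k+1$ antennas of type 2 form at most $k$ columns. Using only these columns, choose a unit row vector that annihilates them. Apply it to these antennas and add the type 1 signal of $z$.

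For a good cluster $x$, let $b$ be the row vector $(h_{xj}\mathbf 1_{j\in A})_{j\in\mathcal N_x}$. By (18), the equation $uG_x=b$ has a minimum-norm solution of norm at most one. Since $n>M$, we may add a left null vector of $G_x$ to make $\|u\|=1$. Add the type 1 and type 3 signals of $x$, and subtract $u$ times the array signal.

For a bad cluster $x$, do the same with a unit vector satisfying $uG_x=0$. Then subtract the type 5 signals of $A$. In both cases, $u$ is chosen using only $G_x$ and the direct coefficients.

The devices in $A$ have now disappeared from every simulated server, and all other direct coefficients are unchanged. Condition on the data, the shared randomness, the direct coefficients, $G_x$, and the annihilated columns. Because the protocol is one-way, this fixes all inputs.

Under this conditioning, the remaining cross coefficients are independent centered complex Gaussians with variances $\ell_{zi}$. At server $x$, this follows from $(\ell_{xi}-\ell_0)+\|u\|^2\ell_0=\ell_{xi}$. The noises are independent Gaussians of variance at most one, and the observer adds noise to make each variance exactly one.

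The observer draws fresh uniform data $W'_j$ for $j\in A$, once for the whole protocol. It runs their encoders and adds their signals, using the actual direct coefficients and fresh cross coefficients. The result has exactly the law of the network with $W_j$ replaced by $W'_j$ on $A$, and the observer knows all its coefficients. Running the decoder gives an estimate $\hat S_x^A$ of
$$S_x-\sum_{j\in A}W_j+\sum_{j\in A}W'_j$$
with mean squared error $\Delta_x$.

Consequently, $\hat S_x^{\varnothing}-\hat S_x^A+\sum_{j\in A}W'_j$ estimates $\sum_{j\in A}W_j$ with mean squared error at most $4\Delta_x$. Put $e_j=W_j-\mathbb E[W_j|\mathcal O]$. Optimality of conditional expectation gives $\mathbb E\|\sum_{j\in A}e_j\|^2\le4\Delta_x$.

The observation $\mathcal O$ does not depend on $A$. Averaging over all $k$-subsets therefore gives
$$4\Delta_x\ge\frac{k(M-k)}{M(M-1)}\sum_{j\in\mathcal N_x}\mathbb E\|e_j\|^2+\frac{k(k-1)}{M(M-1)}\mathbb E\Big\|\sum_{j\in\mathcal N_x}e_j\Big\|^2\ge\frac k{2M}\sum_{j\in\mathcal N_x}\mathbb E\|e_j\|^2.$$
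Now use (2), (6), Jensen's inequality, independence of the data, and $4\pi e<35$. We obtain
$$\frac{I(W;\mathcal O)}{NM}\ge\frac1{NM}\sum_jI(W_j;\mathcal O)\ge\frac d2\log\frac k{35\,CM\varepsilon}.\tag{19}$$

### C. Counting the Antennas

The coefficients and shared randomness are independent of the data. Given them, the Gaussian maximum entropy bound shows that each observed symbol contributes at most $\log(1+(k+3)U)$ to the information. Here $U$ is the conditional power of its noiseless part.

For types 2–4, the coefficients are independent of the inputs, and their variances sum to $O(M)$ per antenna. The mean power over time is thus $O(MP)$. By Jensen's inequality, each such antenna contributes $O(Td\log(MP))$.

For types 1 and 5, the squared signal on a symbol is at most $(\sum_{i\in\mathcal N_z}|h_{zi}|^2)(\sum_{i\in\mathcal N_z}|X_i|^2)$. The inequality $\log(1+uv)\le\log(1+u)+\log(1+v)$ gives the same bound for type 1. For type 5, we additionally use
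$$\mathbb E[\mathbf 1_{\rm bad}\log(1+V)]\le\frac2M\log\Big(1+\frac M2\,\mathbb EV\Big),\qquad V\ge0,$$
which holds because $\mathbb P({\rm bad})\le2/M$. The type 5 antennas of one cluster therefore contribute $O(Td\log(MP))$ together.

Adding all contributions and using $k\le M\theta^{2/\alpha}$, we find
$$I(W;\mathcal O)\lesssim\big(Nk+N\theta^{2/\alpha}M\log M\big)\,Td\log(MP)\lesssim NMTd\,\theta^{2/\alpha}\log M\,\log(MP).$$
Together with (19), this proves (7) with $\Lambda=\log M\,\log(MP)$. ∎
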